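# Identifying Selection Bias from a Finite Symmetry: A Crystallographic Restriction

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample can reveal its own selection bias only if something is known about the population, and symmetry is among the weakest things one can know. We ask whether one unknown orthogonal symmetry, possibly of finite order and about an unknown center, suffices when selection is linear with Gaussian noise. The answer is arithmetic. Selection can turn a symmetric population into another symmetric distribution exactly when the orbit of the selection direction consists of the facet normals of a product of simplices. Hence a symmetry always exposes selection if and only if its characteristic polynomial has no cyclotomic factor of prime-power index. If it has no cyclotomic factor at all, it identifies both the selection mechanism and the non-parametric population. For all orders below 30030 we give the exact criterion for identification. In the plane, identification fails precisely for the crystallographic orders 2, 3, 4 and 6.

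## Introduction

To correct for selection bias we must first notice it. With a single dataset, this requires some property of the population that selection destroys. Kaltenpoth and Vreeken [2023] proposed symmetry for this role: if the population is invariant under some unknown transformation, a lack of symmetry in the data points to selection.

But does selection always destroy symmetry? Take the uniform distribution on an equilateral triangle and discard a strip along one side. What remains is a smaller equilateral triangle, which looks like an unbiased population with a different center. The same cut leaves a regular pentagon visibly lopsided. When selection is noisy, there is no boundary to inspect, and it is unclear which symmetries behave like the triangle.

Kaltenpoth and Vreeken prove identifiability for noisy selection from Gaussian populations, and for noiseless selection from symmetric ones. Their algorithm INV learns a single orthogonal matrix and is also run on noisily selected non-Gaussian data, which neither result covers.

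Here we study that combination. The symmetry may have finite order, so that it ties each point to only finitely many others. A competing explanation of the data may use a different matrix, center and selection direction. We contribute the following.

1. **Identifiability with a known center:** Every symmetry with a single fixed point identifies selection. If it has no real eigenvalue, the noise distribution may be unknown too.
2. **Detection with an unknown center:** In every dimension, we determine exactly which symmetries and directions allow selection to go unnoticed.
3. **Identifiability with an unknown center:** Identification can fail only if the symmetry preserves a lattice in some subspace. We give the exact criterion for all orders with at most five prime divisors.

We first define the problem, then state the results and explain the method behind them. Related work and a discussion follow. All proofs are in the appendix.

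## Preliminaries

We fix notation and then say what it means for a symmetry to expose or identify selection.

### Notation

Distributions $P,Q$ on $\mathbb R^m$ have densities $p,q$, and $\Phi$ is the standard normal distribution function. The cyclotomic polynomial $\mathcal C_n$ has the primitive $n$-th roots of unity as its roots. A matrix $U$ *has the factor* $\mathcal C_n$ if $\mathcal C_n$ divides its characteristic polynomial. The *minimal polynomial of a vector* $a$ is the monic real polynomial $\mu$ of least degree with $\mu(U)a=0$. We write $\delta_x$ for the indicator function of a point $x$.

### Selection Bias

A point $X\sim P$ is observed when $a^\top X+b+\epsilon>0$, where $\epsilon\sim N(0,1)$ is independent of $X$. The observed distribution $Q_{P,a,b}$ has density
$$q(x)\propto p(x)\,\Phi(a^\top x+b).$$
The length of $a$ encodes the unknown noise level, and $a=0$ means that there is no bias.

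**Definition 1 (Symmetric populations).** *Let $U$ be orthogonal without eigenvalue $1$. The class $\mathcal M_U$ consists of all $P$ that are invariant under $x\mapsto c+U(x-c)$ for some center $c$, and for which $|\log p|$ is bounded by a polynomial. We write $\mathcal M$ for the union of all $\mathcal M_U$.*

We exclude the eigenvalue $1$ because selection along a vector fixed by $U$ preserves the symmetry. We assume neither smoothness nor moments.

**Definition 2 (Exposing and identifying).** *The matrix $U$ exposes selection if $Q_{P,a,b}\notin\mathcal M$ for all $P\in\mathcal M_U$, $a\ne0$ and $b$. It identifies selection if*
$$Q_{P,a,b}=Q_{P',a',b'},\quad P\in\mathcal M_U,\quad P'\in\mathcal M\quad\Longrightarrow\quad P=P'.$$

When $P=P'$, either $(a,b)=(a',b')$ or $a=a'=0$. The rival $P'$ ranges over all of $\mathcal M$, so the analyst need not know $U$ or $c$. Taking $a'=0$ shows that a matrix which identifies selection also exposes it.

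## Theory

We start with a known center, where there are no exceptions. We then classify the exceptions that appear when the center is unknown.

### Identifiability with a Known Center

**Theorem 1 (Known center).** *Let $P_1\in\mathcal M_{U_1}$ and $P_2\in\mathcal M_{U_2}$ have the same center. If $Q_{P_1,a_1,b_1}=Q_{P_2,a_2,b_2}$, then $P_1=P_2$.*

*If neither $U_i$ has a real eigenvalue, this remains true when $\Phi$ is replaced by two arbitrary, possibly different, distribution functions whose logarithms grow at most polynomially.*

Selection can therefore hide only by appearing to move the center, as it does for the triangle.

### Detection with an Unknown Center

**Definition 3 (Simplicial direction).** *A vector $a$ is simplicial for $U$ if its minimal polynomial is $1+x^d+x^{2d}+\dots+x^{(r-1)d}$ for some $d\ge1$ and $r\ge2$.*

The orbit of such a vector splits into $d$ sets of $r$ vectors. Each set sums to zero, and there are no further linear relations. Geometrically, the orbit consists of the facet normals of a product of $d$ simplices in its span. Segments, triangles and squares are the first examples.

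**Theorem 2 (When selection looks symmetric).** *Let $U$ be orthogonal without eigenvalue $1$, let $a\ne0$, and let $b\in\mathbb R$. There is a $P\in\mathcal M_U$ with $Q_{P,a,b}\in\mathcal M$ if and only if $a$ is simplicial for $U$.*

*Consequently, $U$ exposes selection if and only if it has no factor $\mathcal C_n$ with $n$ a prime power.*

For central symmetry, $U=-I$, every direction is simplicial. The most commonly assumed symmetry thus gives no guarantee in any direction.

### Identifiability with an Unknown Center

Even when selection is evident, two different selection mechanisms may explain the same data.

**Theorem 3 (Crystallographic restriction).** *Let $U$ be orthogonal without eigenvalue $1$.*

*(a) If $U$ has no cyclotomic factor, it identifies selection.*

*(b) If $U$ has a factor $\mathcal C_n$ where $n$ has at most two distinct prime divisors, it does not identify selection.*

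*(c) If $U$ has finite order with at most five distinct prime divisors, it identifies selection unless (b) applies.*

Part (c) covers every order below $30030$. Parts (a) and (b) alone settle every $U$ in dimension at most seven, because $\deg\mathcal C_n\ge8$ when $n$ has three or more prime divisors. For rotations of the plane we obtain the following.

| Order of $U$ | Exposes selection | Identifies selection |
|---|---|---|
| 2, 3, 4 | no | no |
| 6 | yes | no |
| 5, or at least 7 | yes | yes |

The failures in Theorems 2 and 3 already occur for smooth log-concave populations.

## Methods

We reduce the comparison of two explanations to a question about a finite electrical network. Throughout, $P_i\in\mathcal M_{U_i}$ and $Q_{P_1,a_1,b_1}=Q_{P_2,a_2,b_2}$. We place the center of $P_1$ at $0$ and call that of $P_2$ $c$. When $a_i\neq0$, put $s_i=\|a_i\|$ and $u_i=a_i/s_i$. Almost everywhere,
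$$\log p_1(x)-\log p_2(x)=\log\Phi(a_2^\top x+b_2)-\log\Phi(a_1^\top x+b_1)+\text{const}.\tag{1}$$

### Removing the Populations

Let $G_i$ be the closed group generated by $U_i$. Let $K$ be the closed group generated by both matrices, with identity component $K^0$. We write $\Pi_1,\Pi_2,\Pi$ for averaging a function over $G_1,G_2,K$.

A polynomial $\Psi$ is a *flow* if $\Pi_1\Psi=\Pi_2\Psi=0$. Every linear function is a flow, since neither $U_i$ has eigenvalue $1$. Homogeneous parts of flows are flows, as are products of flows with $K$-invariant polynomials.

If $c=0$, applying the differential operator $\Psi(\partial)$ at the origin to a radially smoothed version of (1) removes both populations. If $c\ne0$, we correct the operator order by order and smooth at a very large scale.

**Lemma 1 (Flow identity).** *Suppose $P_1\ne P_2$. Then there are a selection direction $u\in\{u_1,u_2\}$ with orbit $\Omega=Ku$, a vector $u'\in(\Omega\setminus\{u\})\cup\{0\}$, and a linear function $\varphi$ such that*
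$$\Psi(u)-\Psi(u')=\int_\Omega\varphi\,\Psi\qquad\text{for every flow }\Psi.\tag{2}$$
*The integral uses the invariant probability measure on $\Omega$. If $a_2=0$, then $u=u_1$ and $u'=0$.*

### Passing to a Finite Orbit

The main difficulty is that two matrices of finite order usually generate an infinite group. They need not satisfy any relation beyond their orders, so there may be no finite cancellation to exploit. We use the Solovay–Kitaev theorem instead.

**Lemma 2 (Finiteness).** *If (2) holds, then $K^0$ fixes $u-u'$. Replace $u,u',\Omega$ by their orthogonal projections onto the fixed space of $K^0$. Then $\Omega$ is finite and, after rescaling $\varphi$,*
$$\delta_u-\delta_{u'}-\varphi=f_1-f_2\quad\text{on }\Omega,\tag{3}$$
*where $f_i$ is $U_i$-invariant. If $u'=0$, then $u$ is unchanged and the term $\delta_{u'}$ is absent.*

### Solving the Network

Form a bipartite multigraph whose vertices are the $U_1$-orbits and the $U_2$-orbits in $\Omega$. Each $\theta\in\Omega$ is an edge between its two orbits. Equation (3) says that $\varphi$ is an electrical current away from the edges $u$ and $u'$, so the maximum principle applies.

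**Lemma 3 (Shape of the orbit).** *Assume (3). Let $k$ be the period of $u$ under $U_1$, and put $y_j=\varphi(U_1^ju)$ for $j\in\mathbb Z_k$.*

*(a) If $u'=0$, then $u$ is simplicial for $U_1$.*

*(b) If $u'\ne0$, then all $y_j$ are rational, $y_0>0$, and $\sum_{j\ne0}|y_j|\le3y_0$.*

## Related Work

The selection model and the use of an unknown invariance are due to Kaltenpoth and Vreeken [2023]. Ma, Kim, and Genton [2013] estimate the center and shape of a symmetric population from a biased sample, and Azzalini [2012] constructs selection models under generalized symmetries. In the missing-data setting, Miao, Ding, and Geng [2016] prove identifiability for normal populations and for normal and $t$ mixtures. They also show by example that symmetry does not suffice under logistic noise. To our knowledge, no earlier work classifies the finite symmetries that suffice.

Truncated statistics mostly treats noiseless selection from parametric families, with strong recent algorithms for unknown truncation sets [Lee, Mehrotra, and Zampetakis 2024, Vári-Kakas and Wiedmer 2026]. Daskalakis et al. [2021] recover non-parametric densities, given a known truncation set and bounds on derivatives of all high orders. Soleymani et al. [2026] discover an unknown subgroup of a known finite group in supervised learning, without selection.

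Several of our tools are borrowed. Dense subgroups of compact semisimple groups have polylogarithmic spectral gaps [Dolgopyat 2002, Varjú 2013], and we derive the version we need from the Solovay–Kitaev theorem. The network arguments use standard potential theory [Lyons and Peres 2016]. Testing against a low-degree polynomial in the Hamming weight, as we do for Theorem 3(c), is familiar from the study of approximate degree [Nisan and Szegedy 1994].

## Discussion and Conclusion

One unknown symmetry of finite order can identify noisy selection from a non-parametric population. Whether it does depends on the arithmetic of its eigenvalues, and a larger order need not help. Five-fold symmetry in the plane suffices, while six-fold symmetry does not. Nor does five-fold symmetry in $\mathbb R^4$ with characteristic polynomial $\mathcal C_5$.

Our results concern identifiability and give no finite-sample rates. The negative results assert that ambiguous populations exist, not that they are typical. The noise distribution also matters when the center is unknown. Selecting from $N(0,I)$ with probability $1/(1+e^{1/2-x_1})$ gives a centrally symmetric distribution, as in the example of Miao, Ding, and Geng [2016]. Theorem 2 therefore fails for logistic noise.

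One case of identification remains open. It occurs when $U$ has cyclotomic factors, all their indices have at least three prime divisors, and the order of $U$ is infinite or has at least six prime divisors.

## Appendix

We repeatedly use that, for a smooth $G_i$-invariant function $F$ and any polynomial $\Theta$,
$$\Theta(\partial)F(0)=(\Pi_i\Theta)(\partial)F(0).\tag{4}$$

### Proof of Theorem 1

Write the log-selection probabilities as $H_i(u_i^\top x)$ with $H_i$ nondecreasing. If $a_i=0$, take $H_i$ constant and $u_i$ arbitrary. Let $h_{ij}=\mathbb E[\mathrm{He}_j(Z)H_i(Z)]$ be the Hermite coefficients, where $Z\sim N(0,1)$.

Convolve (1), or its analogue for other noise, with the standard Gaussian density. By (4), every homogeneous flow of degree $j$ satisfies
$$\Psi(u_1)h_{1j}=\Psi(u_2)h_{2j}.$$
Linear flows give $h_{11}u_1=h_{21}u_2$. By monotonicity, $h_{i1}>0$ unless $H_i$ is constant. So either both $H_i$ are constant and we are done, or neither is and $u_1=u_2=u$.

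The flows $\|\xi\|^{2j}u^\top\xi$ show that $H_1$ and $H_2$ have the same odd part. For Gaussian noise,
$$H_i(t)-H_i(-t)=(s_it-b_i)^2/2+O(\log t)\qquad(t\to\infty).$$
This determines $s_i$ and $b_i$, and hence $P_1=P_2$.

Now suppose that neither $U_i$ has a real eigenvalue. We claim that $uu^\top\ne A_1-A_2$ whenever $A_i$ is symmetric and commutes with $U_i$. The eigenspaces of $A_i$ are $U_i$-invariant, so they have even dimension. If $A_1=A_2+uu^\top$, their eigenvalues interlace as $\lambda_1\ge\lambda_1'\ge\lambda_2\ge\lambda_2'\ge\cdots$. Both lists consist of equal pairs, so they coincide. But the traces differ by one, which proves the claim.

Hence some symmetric matrix $B$ is trace-orthogonal to all such $A_1,A_2$ and has $u^\top Bu\ne0$. The polynomials $\|\xi\|^{2j}\xi^\top B\xi$ are flows. Thus all Hermite coefficients of positive degree agree, $H_1-H_2$ is constant almost everywhere, and $P_1=P_2$. ∎

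### Proof of Lemma 1

Choose an integer $D\ge0$ with $|\log p_i(x)|=O(1+\|x\|^D)$. Put $\ell(\xi)=c^\top\xi$ and $\omega=\Pi(\ell^2)$.

**Step 1: Some selection direction has $\omega(u_i)>0$.** Otherwise $c$ is orthogonal to the span $Y$ of $Ka_1\cup Ka_2$. The marginal densities $\bar p_i$ on $Y$ are then symmetric about the same center and give the same selected distribution.

We have $|\log\bar p_i|\le O(1+\|x\|^D)+\bar p_i$, so the Gaussian convolution in the proof of Theorem 1 is still valid. That proof shows that the two selection probabilities are proportional, contradicting $P_1\ne P_2$.

**Step 2: Correcting a flow.** Let $\Psi$ be a homogeneous flow with $\Pi(\ell\Psi)=0$. Write $O_j$ for a formal power series with no terms of degree below $j$. We claim that for every $n\ge0$ there is a polynomial $\Theta=\omega^n\Psi+O_{e+1}$, where $e=\deg\Psi+2n$, such that
$$\Pi_1\Theta=0,\qquad\Pi_2(\exp(-\ell)\Theta)=O_{e+n+1},\qquad\Pi(\exp(-\ell)\Theta)=O_{e+n+2}.$$
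For $n=0$, take $\Theta=\Psi$.

For the inductive step, note that in each degree $\Pi_2$ maps $\ker\Pi_1$ onto $\operatorname{im}\Pi_2\cap\ker\Pi$. Indeed, in a $K$-invariant inner product, a $G_2$-invariant polynomial orthogonal to this image is orthogonal to $\ker\Pi_1$. It is therefore $G_1$-invariant, and so $K$-invariant.

We can thus choose $\Xi\in\ker\Pi_1$, homogeneous of degree $e+n+1$, with $\Pi_2(\exp(-\ell)(\Theta+\Xi))=O_{e+n+2}$. Let $I$ be the part of degree $e+n+2$ of $\Pi(\exp(-\ell)(\Theta+\Xi))$, and set
$$\Theta'=\omega\,(\Theta+\Xi)+I\ell.$$
Since $I\ell$ is a flow, $\Pi_1\Theta'=0$ and $\Pi_2(\exp(-\ell)\Theta')=O_{e+n+4}$. The part of degree $e+n+4$ of $\Pi(\exp(-\ell)\Theta')$ is $\omega I-I\,\Pi(\ell^2)=0$. This proves the claim for $n+1$.

**Step 3: Smoothing at a large scale.** Take $n=D+2$. Fix a nonzero even function $\eta\ge0$ in $C_c^\infty(\mathbb R\setminus\{0\})$. Define a radial Schwartz function $\rho$ by $\hat\rho(\xi)=\hat\eta(\|\xi\|)$, so that its one-dimensional marginals equal $\eta$. Put $\rho_R=R^{-m}\rho(\cdot/R)$.

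Convolve (1) with $\rho_R$ and apply $\Theta(\partial)$ at $0$. The term from $p_1$ vanishes by (4). The term from $p_2$ is $\Theta(\partial)F(-c)$, where $F=\rho_R*\log p_2(\cdot+c)$ is $G_2$-invariant.

Derivatives of $F$ of order $j$ are $O(R^{D-j})$ on bounded sets. Expand about $0$ up to total derivative order $e+n$. The resulting terms vanish by (4) and Step 2. So the left side of (1) contributes $O(R^{-e-3})$.

A term $H(u^\top x)$ on the right side contributes
$$\sum_{j\ge e}\Theta_j(u)\,R^{-j}\int\eta^{(j)}(t)\,H(-Rt)\,dt,\tag{5}$$
where $\Theta_j$ is the part of degree $j$. Put $\sigma_0(t)=\log t$ and $\sigma_\beta(t)=t^{-\beta}$ for $\beta=1,2$. Suppose that, as $t\to\infty$,
$$H(t)=o(t^{-\beta}),\qquad H(-t)=\text{quadratic}+\nu\,\sigma_\beta(t)+o(t^{-\beta}).$$
Since $e>2$, the quadratic integrates to zero in (5), as does the constant $\log R$ when $\beta=0$. So (5) equals
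$$R^{-e-\beta}\Big(\nu\,\omega(u)^n\Psi(u)\int_0^\infty\eta^{(e)}\sigma_\beta+o(1)\Big).\tag{6}$$
The last integral is nonzero by integration by parts, because $\sigma_\beta^{(e)}$ has constant sign.

**Step 4: Gaussian tails.** The expansion of Mills' ratio gives, for $s>0$,
$$\log\Phi(b-st)=\text{quadratic}-\log t+\frac{b}{s}\,t^{-1}+\frac{b^2-2}{2s^2}\,t^{-2}+O(t^{-3}).$$
We apply (6) in three cases.

- If only one $a_i$ is nonzero, take $\beta=0$, $u=u_i$ and $u'=0$. We get $\Psi(u)=0$.
- If $u_1=u_2=u$, the right side of (1) is a single term $H(u^\top x)$ plus a constant. Since $(s_1,b_1)\ne(s_2,b_2)$, it has $\nu\ne0$ for $\beta=1$ or $\beta=2$. Again $\Psi(u)=0$, and we take $u'=0$.
- If $u_1\ne u_2$, then $\beta=0$ gives $\omega(u_1)^n\Psi(u_1)=\omega(u_2)^n\Psi(u_2)$. If $u_2\in Ku_1$, take $(u,u')=(u_1,u_2)$. Otherwise some homogeneous $K$-invariant polynomial separates $u_1$ from $u_2$. Multiplying $\Psi$ by it shows that both sides vanish. Take $u=u_i$ with $\omega(u_i)>0$, and $u'=0$.

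In each case $\omega(u)>0$, and $\Psi(u)=\Psi(u')$ for all homogeneous flows with $\Pi(\ell\Psi)=0$.

For an arbitrary homogeneous flow $\Psi$, apply this to $\omega\Psi-\Pi(\ell\Psi)\,\ell$. We obtain (2) with $\varphi=\ell(u-u')\,\ell/\omega(u)$. Linearity extends it to all flows. ∎

### Proof of Lemma 2

We use two results about a compact connected semisimple Lie group $S$.

- Every dense subgroup of $S$ contains a finitely generated dense subgroup [Breuillard and Gelander 2003].
- Fix a finite symmetric set generating a dense subgroup of $S$. There is a constant $\alpha$ such that every element of $S$ is within $\varepsilon$ of a word of length $O(\log^\alpha(1/\varepsilon))$. This is the Solovay–Kitaev theorem; see Kuperberg [2023] for this generality.

We first show that $\varphi|_\Omega$ is $K^0$-invariant. This is clear if $\Omega$ is finite, so assume $\dim\Omega\ge1$.

**Step 1: A polynomial bump.** For large $N$, put
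$$\kappa(t)=\Big(\frac{1+t}2\Big)^N,\qquad Tf(\xi)=\int_\Omega\kappa(\xi^\top\theta)f(\theta)\,d\theta,\qquad\psi(\theta)=\kappa(u^\top\theta)-\kappa(u'^\top\theta).$$
On $\Omega$ we have $\kappa(u^\top\theta)=(1-\|\theta-u\|^2/4)^N$. Its integral $v_N$ is therefore of order $N^{-\dim\Omega/2}$, as is the measure of the ball of radius $N^{-1/2}$ about $u$. Moreover, $\|\psi\|_2^2=O(v_N)$, and $T\varphi/v_N\to\varphi$ uniformly on $\Omega$.

Let $\mathcal P_N\subset L^2(\Omega)$ consist of the polynomials of degree at most $N$. If $f\in\mathcal P_N$ and $\Pi_1f=\Pi_2f=0$, then $Tf$ is a flow, and (2) gives $\langle\psi-T\varphi,f\rangle=0$. Taking orthogonal complements,
$$\psi-T\varphi=g_1-g_2\tag{7}$$
with $G_i$-invariant $g_i\in\mathcal P_N$.

Let $\Gamma$ be the group generated by $U_1,U_2$. Let $S=[K^0,K^0]$, which is compact, connected, semisimple and normal in $K$.

**Step 2: $S$ fixes $u$.** Suppose not. Then the $S$-orbits in $\Omega$ are congruent manifolds of positive dimension. Hence the $S$-average satisfies $\|\Pi_S\psi\|_\infty=O(N^{-1/2})$.

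The operator $\Pi_S$ commutes with $K$. So the functions $h_i=g_i-\Pi_Sg_i$ are $G_i$-invariant, and
$$h_1-h_2=\psi-J,\qquad\|J\|_\infty=O(N^{-1/2}),\qquad\|h_1-h_2\|_2^2=O(v_N).$$
In particular, composing with $U_1$ or $U_2$ changes $h_i$ by $O(\sqrt{v_N})$ in $L^2$.

The commutator subgroup of $\Gamma\cap K^0$ is dense in $S$. By the two cited results, every $s\in S$ is within $N^{-2}$ of a word $\gamma$ in $U_1^{\pm1},U_2^{\pm1}$ of length $O(\log^\alpha N)$. An element $X$ of the Lie algebra of $S$ acts skew-adjointly on $\mathcal P_N$, with eigenvalues of modulus at most $N\|X\|$. Thus $\|h_i\circ s-h_i\circ\gamma\|_2\le\|h_i\|_2/2$ for large $N$. Since $\Pi_Sh_i=0$,
$$\|h_i\|_2\le\sup_{s\in S}\|h_i\circ s-h_i\|_2\le\tfrac12\|h_i\|_2+O(\sqrt{v_N}\log^\alpha N).$$
By Chebyshev's inequality, the set $E=\{\max_i|h_i|>1/8\}$ has measure $O(v_N\log^{2\alpha}N)$.

Let $\chi(t)=\operatorname{sign}(t)(|t|-1/8)_+$. We can write
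$$\chi(h_1)-\chi(h_2)=w\,(\psi-J),$$
where $0\le w\le1$, $w=0$ outside $E$, and $w\ge1/2$ wherever $\psi-J\ge1/2$. Each $\chi(h_i)$ is $G_i$-invariant, so it is orthogonal to $\lambda(\theta)=(u-u')^\top\theta$. Therefore
$$\int_\Omega w\lambda\psi=\int_\Omega w\lambda J=O(v_NN^{-1/2}\log^{2\alpha}N).$$
However, $\lambda\psi\ge0$ everywhere because $\kappa$ is increasing. On the ball of radius $N^{-1/2}$ about $u$, for large $N$, we have $\psi\ge2/3$, $w\ge1/2$ and $\lambda\ge(1-u^\top u')/2>0$. The left side is thus at least a positive constant times $v_N$, a contradiction.

**Step 3: The remaining torus.** By normality, $S$ fixes $\Omega$ pointwise. Restrict all groups to the span of $\Omega$, so that $K^0$ becomes a torus. By (7), $(g_1-g_2)/v_N\to-\varphi$ pointwise outside $\{u,u'\}$.

For each $\gamma\in\Gamma$, the limit
$$z_\gamma=\lim_{N\to\infty}(g_1\circ\gamma-g_1)/v_N$$
exists outside a finite set and agrees there with a linear function. This follows from
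$$z_{U_1}=0,\qquad z_{U_2}=\varphi-\varphi\circ U_2,\qquad z_{\gamma\gamma'}=z_\gamma\circ\gamma'+z_{\gamma'}.$$
That linear function is unique, since $\Omega$ has no isolated points.

Thus $\lambda\mapsto\lambda\circ\gamma+z_\gamma$ is an affine action of $\Gamma$ on linear functions. Project it to the subspace $L$ of linear functions with zero $K^0$-average. In $L$, the only fixed point of $U_1$ is $0$, and the only fixed point of $U_2$ is the projection of $\varphi$.

The subgroup $\Gamma\cap K^0$ is abelian, normal in $\Gamma$, and dense in $K^0$. By density, one of its elements has a linear part without eigenvalue $1$ on $L$, and hence has a unique fixed point. By commutativity the whole subgroup fixes this point, and by normality so does $\Gamma$. The projection of $\varphi$ to $L$ is therefore zero, so $\varphi|_\Omega$ is $K^0$-invariant.

**Step 4: Projection.** Applying (2) to linear flows gives $u-u'=\int_\Omega\varphi(\theta)\,\theta\,d\theta$. So $K^0$ fixes $u-u'$.

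The projection $\xi\mapsto\bar\xi$ onto the fixed space of $K^0$ commutes with $K$. It maps $\Omega$ onto a finite orbit $\bar\Omega$, and $\varphi(\theta)=\varphi(\bar\theta)$ on $\Omega$.

Let $f$ be a function on $\bar\Omega$ with $\Pi_1f=\Pi_2f=0$. Restriction from polynomials of high enough degree to functions on $\bar\Omega$ is onto, and so has a $K$-equivariant right inverse. Hence $f$ extends to a flow $\Psi$. Applying (2) to $\xi\mapsto\Psi(\bar\xi)$ shows that $\delta_{\bar u}-\delta_{\bar u'}-\varphi/|\bar\Omega|$ is orthogonal to $f$ in counting measure. Taking orthogonal complements gives (3). ∎

### Proof of Lemma 3

The graph is connected. Give each $U_i$-orbit the potential $f_i$. Let $v_1,v_2$ be the $U_1$-orbit and the $U_2$-orbit of $u$.

The edge vectors at any vertex sum to zero. Consequently, for any set $M$ of vertices,
$$\sum_{\theta\text{ leaving }M}\pm\,\theta=0,\tag{8}$$
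where the sign is $+$ when the endpoint in $M$ is a $U_1$-orbit.

**(a)** At each vertex, sum its potential minus that of its neighbor over all incident edges. By (3), the result is $1$ at $v_1$, $-1$ at $v_2$, and $0$ elsewhere.

Let $M$ be the set of vertices of maximal potential. Then $v_2\notin M$, and every vertex of $M$ other than $v_1$ has all its neighbors in $M$. By connectedness $v_1\in M$. The edges leaving $M$ are therefore $U_1^ju$ for $j$ in some set $B\subset\{0,\dots,k-1\}$ containing $0$. By (8),
$$\sum_{j\in B}U_1^ju=0.\tag{9}$$
In particular $B\ne\{0\}$, so $d=\gcd(B\cup\{k\})<k$. By (3), $y_j<0$ for $j\in B\setminus\{0\}$ and $y_j=0$ for $j\notin B$. Also $\sum_jy_j=0$.

The minimal polynomial $\mu$ of $u$ divides $x^k-1$. A $k$-th root of unity $\zeta$ is a root of $\mu$ exactly when $\sum_j\zeta^{-j}U_1^ju\ne0$.

If $\zeta^d=1$, then $\zeta$ is not a root, because $\mu$ divides $\sum_{j\in B}x^j$ by (9). If $\zeta^d\ne1$, then
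$$\sum_j\zeta^{-j}y_j=\sum_{j\in B\setminus\{0\}}|y_j|\,(1-\zeta^{-j})$$
has positive real part. Since $\varphi$ is linear, $\zeta$ is a root. Hence $\mu=(x^k-1)/(x^d-1)$, and $u$ is simplicial.

**(b)** By (3), $\varphi$ is the orthogonal projection of $\delta_u-\delta_{u'}$ onto the rational subspace $\ker\Pi_1\cap\ker\Pi_2$ of $\mathbb R^\Omega$. So its values are rational.

It is also the projection onto the smaller space of linear functions. The matrix of that projection is symmetric and commutes with $K$, so it has constant diagonal. Therefore $\varphi(u)=-\varphi(u')=\frac12\sum_\theta\varphi(\theta)^2$. This is positive because linear functions separate $u$ from $u'$.

Let $M$ be the set of vertices with potential at least that of $v_1$, and apply $\varphi$ to (8). Call an edge *ordinary* if it is neither $u$ nor $u'$. By (3), each ordinary edge leaving $M$ contributes $-|\varphi(\theta)|$. Each ordinary edge at $v_1$ with $\varphi(\theta)<0$ does leave $M$.

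The edges $u,u'$ contribute at most $y_0$ each, and $u'$ contributes at most $0$ if it meets $v_1$. In either case, the negative values of $\varphi$ at $v_1$, including $\varphi(u')$ if present, have total magnitude at most $2y_0$. Since $\sum_jy_j=0$, we get $\sum_j|y_j|\le4y_0$. ∎

### Constructing Ambiguous Populations

Let $a\neq0$ have finite period $k$ under $U$. Put $a_j=U^ja$ for $j\in\mathbb Z_k$, and let $Y$ be their span. Define
$$A(t)=\sum_{i\ge1}\log\Phi(t+i).$$
This function is smooth, concave, negative and $O(1+|t|^3)$. It satisfies $A(t)+\log\Phi(t)=A(t-1)$. For $y\in\mathbb R^{\mathbb Z_k}$, define $P_y$ by
$$p_y(x)\propto\exp\Big(\sum_jA(a_j^\top x+b-y_j)-\operatorname{dist}(x,Y)^2\Big).$$
The $a_j$ span $Y$ and sum to zero. Hence $\min_ja_j^\top x\le-\varepsilon\|x\|$ on $Y$ for some $\varepsilon>0$, and $p_y$ is integrable. We use three properties.

1. $P_0\in\mathcal M_U$, and selecting from $P_y$ with parameters $(a_j,b-y_j)$ gives $P_{y+\delta_j}$.
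2. Suppose that $y_j=a_j^\top c+z_j$, where $c\in Y$, the sequence $z$ is $d$-periodic, and $U^d$ fixes no nonzero vector of $Y$. Then $P_y\in\mathcal M$. Its center is $c$, and its matrix is $U^d$ on $Y$ and $U$ on $Y^\perp$.
3. The sequences $(a_j^\top c)_j$ with $c\in Y$ are exactly the real sequences whose discrete Fourier transform is supported on the roots of the minimal polynomial of $a$. One inclusion is immediate, and the dimensions agree.

### Proof of Theorem 2

Suppose that $Q=Q_{P,a,b}\in\mathcal M$. Then $Q\ne P$, and $Q$ without selection is a second explanation of the data. Lemmas 1, 2 and 3(a) show that $a$ is simplicial.

Conversely, let $a$ be simplicial, so that $k=rd$. Let $z$ equal $1/r$ on the multiples of $d$ and $0$ elsewhere. The Fourier transform of $\delta_0-z$ is supported on $\{\zeta:\zeta^d\ne1\}$, which is the set of roots of the minimal polynomial. Properties 1–3 give $Q_{P_0,a,b}=P_{\delta_0}\in\mathcal M$.

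It remains to decide when simplicial vectors exist. For a prime power $n=\pi^e$, the polynomial $\mathcal C_n$ has the form in Definition 3, with $r=\pi$ and $d=\pi^{e-1}$. If $U$ has this factor, then a generic vector in $\ker\mathcal C_n(U)$ has minimal polynomial $\mathcal C_n$.

In the other direction, take a prime $\pi$ dividing $r$, and let $n$ be the largest power of $\pi$ dividing $rd$. Then $n\nmid d$, so $\mathcal C_n$ divides $(x^{rd}-1)/(x^d-1)$. ∎

### Proof of Theorem 3

**(a)** Suppose that $U=U_1$ does not identify selection, and apply Lemmas 1–3. If $u'=0$, then $U$ has a simplicial vector, and so a cyclotomic factor of prime-power index.

Otherwise $y$ is a nonzero rational sequence. Whenever $\sum_j\zeta^{-j}y_j\ne0$ for one primitive $n$-th root of unity $\zeta$ with $n\mid k$, Galois conjugation gives the same for all of them. They are then all eigenvalues of $U$, so $U$ has the factor $\mathcal C_n$. At least one Fourier coefficient is nonzero, which proves (a).

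**(b)** Theorem 2 covers prime powers. So let $n$ have exactly two prime divisors $\pi,\pi'$, and choose $a$ with minimal polynomial $\mathcal C_n$.

Put $y=\delta_0-\delta_{n/\pi'}$, and let $z$ be its average over shifts by multiples of $d=n/\pi$. The Fourier transform of $y-z$ vanishes unless $\zeta^{n/\pi}\ne1$ and $\zeta^{n/\pi'}\ne1$, that is, unless $\zeta$ is primitive. By properties 2 and 3, $P_y\in\mathcal M$.

By property 1, $P_{\delta_0}$ arises from $P_0$ by selection along $a_0$, and from $P_y$ by selection along $a_{n/\pi'}\ne a_0$. Thus $U$ does not identify selection.

**(c)** Suppose that identification fails and (b) does not apply. By the proof of (a), we are in the situation of Lemma 3(b). The same proof shows that $y$ is orthogonal to every character of $\mathbb Z_k$ whose order has at most two prime divisors.

Write $\mathbb Z_k$ as the product of its at most five Sylow subgroups, and let $|j|$ count the nonzero components of $j$. The function $F(j)=(|j|-3)^2-2$ is a sum of functions of at most two components each. It is therefore orthogonal to $y$. Since $F(0)=7$ and $|F(j)|\le2$ for $j\ne0$,
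$$7y_0\le2\sum_{j\ne0}|y_j|\le6y_0.$$
This contradicts $y_0>0$. ∎
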